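# A Short Convergence Proof for a Push-Sum Based Algorithm for Constrained Convex Optimization

Claude

*Autonomous unpublished manuscript*

Dear Editor,

This letter gives a short, self-contained proof of the convergence theorem of Xu, Fu, Zou, Liu and Wang [1] for their constrained push-sum algorithm. Suppose that the convex problem has a solution, the digraphs are uniformly jointly strongly connected, the positive weights are bounded away from zero, and the subgradients used are bounded. Then, for the step-sizes of [1], all agents converge to one optimal solution. A single energy inequality yields consensus, feasibility and optimality.

The subgradient-push method [2] solves unconstrained problems over time-varying unbalanced graphs. Constraints were later handled by penalty functions [3] and by gradient-like steps for constraint sets [1], [4]. The analyses in [1]–[3] follow the network average and tie each agent to it by a geometric mixing estimate. In [1], that estimate is imported from [2]. It is combined with a recursion for the average, which splits the agents into two classes, and with two lemmas on sequences from [5]. The recursion is proved in a supplementary file, which I have not seen. I know of no other proof of the theorem.

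The proof below follows the agents themselves, through the sum of their squared distances to a solution, weighted by the push-sum weights. This has two effects. First, the constraint step is evaluated at the point where it was computed, so one scalar inequality handles it. Second, the energy lost in communication bounds the disagreement. The network average, the mixing estimate, the two classes of agents and the lemmas of [5] are therefore not needed. Only textbook facts of convex analysis are quoted.

Several ingredients have precedents. Weighted quadratic functions with an exact decrease under averaging are due to Touri and Nedić [6]; see also [7]. Lin and Liu [8] showed that the push-sum weights are the appropriate ones, and Pang [9] interpreted a push-sum type averaging scheme as dual ascent. A weighted sum of squared distances is used for a constrained push-pull method in [10]. Both [8] and [10] still rely on geometric mixing. Bounding disagreement by the quadratic decrease over a time window follows [11], the lower bound on the weights is essentially that of [2], and the last step is the standard quasi-Fejér argument. The contribution here is to combine these ideas so that the energy inequality supplies its own consensus estimate.

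**Preliminaries:** This part fixes the network model and the facts that are quoted.

**Graph theory:** The agents form the set $\mathcal N=\{1,\dots,n\}$. For each $r\ge0$, $B(r)$ is a nonnegative column stochastic matrix with positive diagonal. The digraph $\mathcal G(r)$ has an edge from $j$ to $i$ exactly when $B_{ij}(r)>0$.

*Assumption 1:* There is an integer $H\ge1$ such that the union of $\mathcal G(r),\dots,\mathcal G(r+H-1)$ is strongly connected for every $r$. All positive entries of all $B(r)$ are at least some $b\in(0,1]$.

The bound $b$ is implicit in [1], which invokes [2], where $b=1/n$. It cannot be omitted (see Remark 2).

**Notations:** The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The projection $P_X$ onto a nonempty closed convex set $X\subseteq\mathbb R^p$ is nonexpansive, and $\langle x-P_Xx,\,P_Xx-s\rangle\ge0$ for $s\in X$. Convex functions $g_i:\mathbb R^p\to\mathbb R$ are continuous. If $s$ minimizes $\sum_i g_i$ over $X$, then by [12, Theorems 23.8 and 27.4] there are subgradients $q_i$ of $g_i$ at $s$ such that

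$$\Big\langle \sum_i q_i,\;x-s\Big\rangle\ge0\quad\text{for all }x\in X. \tag{1}$$

**Main results:** With $X$ and $g_i$ as above, consider

$$\min_{x\in X}\ g(x)=\frac1n\sum_{i=1}^n g_i(x). \tag{2}$$

As the theorem of [1] presupposes, the solution set $X^*$ is nonempty. Let $g^*$ be the optimal value. Starting from $w_i(0)=1$ and arbitrary $y_i(0)$, the algorithm of [1] is

$$w_i(r+1)=\sum_jB_{ij}(r)w_j(r), \tag{3a}$$

$$x_i(r+1)=\frac{1}{w_i(r+1)}\sum_jB_{ij}(r)y_j(r), \tag{3b}$$

$$y_i(r+1)=w_i(r+1)x_i(r+1)-e_i(r+1), \tag{3c}$$

where, for $r\ge1$,

$$e_i(r)=\beta_r\frac{x_i(r)-s_i(r)}{\theta_i(r)}+\alpha_ru_i(r).$$

Here $s_i(r)=P_Xx_i(r)$, and $u_i(r)$ is a subgradient of $g_i$ at $s_i(r)$. With $t_i(r)=\|x_i(r)-s_i(r)\|$ and a fixed threshold $d>0$, the normalizer $\theta_i(r)$ equals $t_i(r)$ if $t_i(r)>d$ and equals $1$ otherwise. In the notation of [1], $\theta_i=\|d_i\|$, the positive step-sizes are $\alpha_r=\alpha(r-1)$ and $\beta_r=\beta(r-1)$, and $d$ is set to $1$.

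*Assumption 2:* There is $D>0$ with $\|u_i(r)\|\le D$ for all $i$ and all $r\ge1$.

For $r\ge1$ and $s\in X^*$, define the energy, the dissipation, the disagreement and the gap by

$$
\begin{aligned}
V_s(r)&=\sum_iw_i(r)\|x_i(r)-s\|^2,\\
Q(r)&=\sum_{i,j}B_{ij}(r)w_j(r)\|x_i(r+1)-x_j(r)\|^2,\\
\Delta(r)&=\max_{i,j}\|x_i(r)-x_j(r)\|,\\
G(r)&=\sum_i\big[g_i(s_i(r))+t_i(r)\big]-ng^*.
\end{aligned}
$$

Put $L=nH$, $\delta=b^L$ and $M=4L^2/(b\delta)$. Connectivity enters only through the following lemma.

*Lemma 1:* Under Assumption 1, $\delta\le w_i(r)\le n$ for all $i$ and $r$, and

$$\sum_{r=L+1}^{T}\Delta(r)^2\le M\sum_{r=1}^{T}Q(r)\quad\text{for all }T>L. \tag{4}$$

*Proof:* Consider walks that start at agent $j$ at time $r$ and use an edge of $\mathcal G(k)$ at each time $k\ge r$. Because of the self-loops, the set of agents reached never shrinks. Until it equals $\mathcal N$, some edge leaves it within the next $H$ steps, so it grows. Hence every agent $i$ is reached by a walk of exactly $L$ steps.

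Column stochasticity gives $\sum_iw_i(r)=n$, so $1\le\max_jw_j(r)\le n$. Along an edge from $j$ to $i$ at time $k$, we have $w_i(k+1)\ge b\,w_j(k)$. A walk from an agent of largest weight therefore gives $w_i(r+L)\ge b^L$. For $r<L$, the self-loops give $w_i(r)\ge b^r\ge b^L$.

Along an edge at time $k\ge1$, we also have $\|x_i(k+1)-x_j(k)\|^2\le Q(k)/(b\delta)$. Following walks from agent $1$, we see that for $r\ge1$ every $x_i(r+L)$ lies within $\sum_{k=r}^{r+L-1}\sqrt{Q(k)/(b\delta)}$ of $x_1(r)$. By the Cauchy–Schwarz inequality,

$$\Delta(r+L)^2\le\frac{4L}{b\delta}\sum_{k=r}^{r+L-1}Q(k).$$

Summing over $1\le r\le T-L$ proves (4). ■

The next lemma is the energy inequality.

*Lemma 2:* Let Assumptions 1 and 2 hold. If $s\in X^*$, $r\ge1$ and $\beta_r\ge(D+1)\alpha_r$, then

$$V_s(r+1)+\tfrac12Q(r)+2\alpha_rG(r)\le V_s(r)+c_r, \tag{5}$$

where $c_r=2n(d+2)^2\beta_r^2/\delta+2n(D+1)^2\alpha_r^2/\beta_r$.

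*Proof:* Drop the index $r$ and mark time $r+1$ by a plus sign. By (3),

$$\sum_jB_{ij}\big[w_j(x_i^+-x_j)+e_j\big]=0.$$

Take the inner product with $2(x_i^+-s)$, sum over $i$, and use

$$2\langle x_i^+-x_j,\,x_i^+-s\rangle=\|x_i^+-s\|^2-\|x_j-s\|^2+\|x_i^+-x_j\|^2.$$

Since $\sum_jB_{ij}w_j=w_i^+$ and $\sum_iB_{ij}=1$, the result is

$$V_s^+-V_s+Q=-2\sum_j\langle e_j,x_j-s\rangle-2\sum_{i,j}B_{ij}\langle e_j,x_i^+-x_j\rangle.$$

In the last sum, apply $-2\langle e_j,v\rangle\le\frac{w_j}{2}\|v\|^2+\frac{2}{w_j}\|e_j\|^2$ and $w_j\ge\delta$. This gives

$$V_s^++\tfrac12Q\le V_s-2\sum_j\langle e_j,x_j-s\rangle+\frac2\delta\sum_j\|e_j\|^2. \tag{6}$$

Write $x_j-s=(x_j-s_j)+(s_j-s)$. The projection and subgradient inequalities give

$$\langle e_j,x_j-s\rangle\ge\beta\,\frac{t_j^2}{\theta_j}+\alpha\big[g_j(s_j)-g_j(s)-Dt_j\big]. \tag{7}$$

Since $\theta_j\in\{1,t_j\}$, for every $\lambda\in[0,1]$ we have

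$$\frac{t_j^2}{\theta_j}\ge t_j\min\{1,t_j\}\ge\lambda(t_j-\lambda). \tag{8}$$

Indeed, the right side is nonpositive if $t_j\le\lambda$, and otherwise $\min\{1,t_j\}\ge\lambda$. With $\lambda=(D+1)\alpha/\beta$, (7) and (8) yield

$$\sum_j\langle e_j,x_j-s\rangle\ge\alpha G-n(D+1)^2\alpha^2/\beta.$$

Finally, $\|e_j\|\le\max\{1,d\}\beta+D\alpha\le(d+2)\beta$. Substituting both bounds into (6) proves (5). ■

The following conditions make $c_r$ summable.

*Assumption 3:* The step-sizes satisfy

$$\beta_r\ge(D+1)\alpha_r\ \ (r\ge1),\qquad\sum_r\alpha_r=\infty,\qquad\sum_r\Big(\beta_r^2+\frac{\alpha_r^2}{\beta_r}\Big)<\infty.$$

*Remark 1:* The step-size conditions of [1] imply Assumption 3. There, $\beta_r=(D/\underline l)\alpha_r+\gamma_r$ with $0<\underline l\le1$ and $\gamma_r\ge\alpha_r$, which gives the first condition. The second is assumed in [1]. The third follows because $\alpha_r^2$, $\gamma_r^2$ and $\alpha_r^2/\gamma_r$ are assumed summable and $\beta_r\ge\gamma_r$. Thus the theorem below contains [1, Theorem 1]. The monotonicity of the step-sizes assumed in [1] is not needed.

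*Theorem 1:* Suppose that $X^*\neq\emptyset$ and that Assumptions 1–3 hold. Then there is $\hat x\in X^*$ such that the iterates of (3) satisfy $x_i(r)\to\hat x$ for every $i\in\mathcal N$.

*Proof:* Fix any $s\in X^*$, take $q_i$ as in (1), and let $K=\sum_i\|q_i\|$. By convexity, (1) at $x=s_1(r)$, and nonexpansiveness of $P_X$,

$$G(r)\ge\sum_i\langle q_i,s_i(r)-s\rangle\ge\sum_i\langle q_i,s_i(r)-s_1(r)\rangle\ge-K\Delta(r). \tag{9}$$

Summing (5) gives, for every $T$,

$$\frac12\sum_{r=1}^TQ(r)+2\sum_{r=1}^T\alpha_rG(r)\le C:=V_s(1)+\sum_{r\ge1}c_r<\infty. \tag{10}$$

*Consensus.* Let $S_T=\sum_{r=1}^T\Delta(r)^2$ and $A=(\sum_r\alpha_r^2)^{1/2}$, which is finite because $\alpha_r\le\beta_r$. By (4), (9), (10) and the Cauchy–Schwarz inequality,

$$S_T\le S_L+M\big(2C+4KA\sqrt{S_T}\big)\quad\text{for }T>L.$$

Hence $S_T$ is bounded. It follows that $\Delta(r)\to0$ and $\sum_r\alpha_r\Delta(r)<\infty$.

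*Convergence of the energy.* By (5) and (9), $V_s(r+1)\le V_s(r)+\varepsilon_r$, where $\varepsilon_r=c_r+2K\alpha_r\Delta(r)$ is summable. The nonnegative sequence $V_s(r)+\sum_{k\ge r}\varepsilon_k$ is then nonincreasing. So $V_s(r)$ converges, and this holds for every $s\in X^*$. Since $\delta\|x_i(r)-s\|^2\le V_s(r)$, the iterates are bounded.

*Identification of the limit.* By (10) and $\sum_r\alpha_r=\infty$, we have $\liminf_rG(r)\le0$. Choose a subsequence along which $G(r)$ tends to this lower limit and $x_1(r)$ tends to some $\hat x$. Since $\Delta(r)\to0$, every $x_i(r)$ tends to $\hat x$ along it. By continuity,

$$\big[g(P_X\hat x)-g^*\big]+\|\hat x-P_X\hat x\|\le0.$$

Both terms are nonnegative, so $\hat x\in X^*$. Thus $V_{\hat x}(r)$ converges. As $w_i(r)\le n$, it tends to $0$ along the subsequence, so its limit is $0$. Therefore $\delta\|x_i(r)-\hat x\|^2\le V_{\hat x}(r)\to0$. ■

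The proof is now complete. The two remarks below concern its hypotheses.

*Remark 2:* The theorem fails without the bound $b$. Take $n=2$, $X=\mathbb R$, $g_1=g_2=0$ and $B_{12}(r)=B_{21}(r)=2^{-r-2}$. Every graph is complete, yet

$$x_1(r)-x_2(r)=(y_1(0)-y_2(0))\prod_{k=0}^{r-1}(1-2^{-k-1}),$$

which does not tend to $0$ when $y_1(0)\ne y_2(0)$.

*Remark 3:* The step-size $\beta_r$ need not decay. Theorem 1 remains true if Assumption 3 is replaced by

$$\beta_r\equiv\beta\in\big(0,\tfrac14\delta\min\{1,d\}\big],\qquad\sum_r\alpha_r=\infty,\qquad\sum_r\alpha_r^2<\infty.$$

To see this, note that (6)–(8) use no step-size condition. Since $\theta_j\ge\min\{1,d\}$,

$$\frac2\delta\|e_j\|^2\le\beta\frac{t_j^2}{\theta_j}+\frac{4D^2\alpha_r^2}{\delta}.$$

In (6), this consumes half of the first term on the right of (7). For large $r$, apply (8) to the other half with $\lambda=2(D+1)\alpha_r/\beta\le1$. This gives (5) with $c_r=4n[D^2/\delta+(D+1)^2/\beta]\alpha_r^2$. For each fixed $s$, enlarging finitely many $c_r$ makes (5) hold for all $r\ge1$. The proof of Theorem 1 then applies unchanged, since $A<\infty$ by hypothesis.

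**Conclusion:** The convergence theorem of [1] follows from one walk argument and one weighted energy inequality, without any estimate of how fast the matrix products mix. The same argument covers non-monotone step-sizes satisfying Assumption 3, and a sufficiently small constant step-size for the constraint term.
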